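# Robust insurance design under the $L^2$ distance: a short proof via an explicit worst-case loss

Claude

*Autonomous unpublished manuscript*

**Keywords:** Risk management; Optimal insurance; Distortion risk measure; $L^2$ distance; Quantile function

**Abstract.** Boonen and Jiang (2024) determined the worst-case distribution of a bounded loss for a policyholder with a concave distortion function. In their model, the loss distribution lies in an $L^2$ ball around the benchmark used for expected-value pricing. This paper gives a short proof of their theorem. We write down the worst-case loss as the benchmark quantile function evaluated at an explicitly transformed uniform variable, and one derivative shows that it is optimal. No smoothness assumption, duality theorem or minimax theorem is needed. One breakpoint in the original formula has to be amended if the benchmark survival function vanishes before the loss bound. We also exhibit an optimal indemnity function, and show by an example that the stop-loss contracts proposed in the original paper need not be optimal.

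## 1. Introduction

A decision maker (DM) who buys insurance rarely knows the distribution of her loss. She can guard against misspecification by judging each contract under the least favorable distribution near a benchmark, in the spirit of Gilboa and Schmeidler (1989). When the distribution is known and risk is measured by a distortion risk measure, the contract can be chosen one layer at a time (Assa, 2015; Zhuang et al., 2016). The main task in the robust problem is therefore to find the least favorable distribution.

Birghila and Pflug (2019) approach this task numerically for a Wasserstein ball. Boonen and Jiang (2024) solve it analytically for a bounded loss, a concave distortion function and an $L^2$ ball of distribution functions around the pricing distribution. Their main result is their Theorem 3.3, which gives the worst-case survival function in three pieces when the distance constraint binds. Their Theorem 3.2 covers a slack constraint. Later work treats Wasserstein balls (Boonen & Jiang, 2025) and Bregman–Wasserstein balls (Jiang et al., 2026), the latter again through a minimax theorem, strong duality and pointwise optimization. We know of no proof of the $L^2$ theorem other than the original one.

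That proof fixes a loss size and solves for the worst-case survival probability. The solution is implicit and is found in two cases, each with two sub-cases. Further arguments then show that the pieces are monotone, that they join into a survival function, and that they depend continuously and monotonically on the Lagrange multiplier.

We solve the first-order condition in the opposite direction. We fix a level $t$ and ask how large the benchmark survival probability must be for the worst-case one to exceed $t$. The answer is an explicit increasing function $\varphi_\beta(t)$, where $\beta$ is the multiplier. This shortens the proof in three ways.

- The candidate is defined as a random variable, so there are no pieces to join and no admissibility to verify.
- A single derivative proves optimality and uniqueness for all loss sizes at once.
- Continuity and monotonicity in $\beta$, including the limits at $0$ and $\infty$, are visible in the formula for $\varphi_\beta$.

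The breakpoints of the three-piece formula play no part in the optimization. They enter only when the answer is translated into the original notation.

Several ingredients are not new. Maximizing the Lagrangian pointwise and choosing $\beta$ by the intermediate value theorem are retained from Boonen and Jiang (2024). The passage from the Lagrangian to the constrained problem is the elementary argument of Everett (1963). The term $t-g'(t)/(2\beta)$ in $\varphi_\beta$ is the familiar inverse of a proximal map (Moreau, 1965). Worst cases over Wasserstein balls are commonly described by their quantile functions; see, for example, Bernard et al. (2024).

Section 2 sets out the model. Section 3 states the results, Section 4 works through an example, and Section 5 concludes. The proofs are in Appendix A and use no result of Boonen and Jiang (2024).

## 2. Preliminaries and problem formulation

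We write $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$. "Increasing" and "decreasing" are meant in the weak sense.

### 2.1. Distortion risk measure

Let $g:[0,1]\to[0,1]$ be increasing and concave, with $g(0)=0$ and $g(1)=1$. The distortion risk measure of a bounded random variable $Z\ge0$ under a probability measure $P$ is
$$\rho_g^P(Z)=\int_0^\infty g(P(Z>z))\,dz .$$

The function $g$ is continuous on $(0,1]$. It may have kinks, and it may jump at $0$. Its right derivative on $(0,1)$, denoted by $g'$, is finite, non-negative and decreasing. We write $g'(t^\pm)$ for the one-sided limits, with $g'(0^-)=\infty$.

Let $g^{-1}(v)=\inf\{t\in[0,1]:g(t)\ge v\}$ and $t_0=g^{-1}(1)$. Then $g^{-1}$ is left-continuous, and
$$g(t)<v\iff t<g^{-1}(v),\qquad t\in(0,1],\ v\in[0,1]. \tag{2.1}$$
By concavity, $g'(t)>0$ exactly when $t<t_0$.

### 2.2. Problem formulation

The loss $X$ takes values in $[0,M]$, where $0<M<\infty$. Its possible survival functions form the set $\mathcal S$ of decreasing, right-continuous maps $S:[0,M]\to[0,1]$ with $S(M)=0$. Two members of $\mathcal S$ that agree almost everywhere are equal.

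Let $s\in\mathcal S$ be the survival function of $X$ under the benchmark measure $\mathbb Q$. Put $k=1+\theta$, where $\theta\ge0$ is the safety loading. The set $\mathcal I$ of indemnity functions consists of the increasing 1-Lipschitz functions $I$ on $[0,M]$ with $I(0)=0$. If $X$ has survival function $S$ under $P$, the DM's risk is
$$R(I,S)=\rho_g^P\big(X-I(X)+k\,\mathbb E^{\mathbb Q}[I(X)]\big).$$
We also define
$$D(S)=\int_0^M(S(x)-s(x))^2\,dx,\qquad J(S)=\int_0^M g(S(x))\wedge ks(x)\,dx .$$

**Problem 1.** For a given $\epsilon>0$, minimize $\sup\{R(I,S):S\in\mathcal S,\ D(S)\le\epsilon\}$ over $I\in\mathcal I$.

## 3. The worst-case distribution and the optimal indemnity function

### 3.1. Eliminating the indemnity function

We begin with the standard marginal indemnity representation (Assa, 2015).

**Lemma 3.1.** *For $I\in\mathcal I$ and $S\in\mathcal S$,*
$$R(I,S)=\int_0^M\big[(1-I'(x))\,g(S(x))+I'(x)\,ks(x)\big]\,dx. \tag{3.1}$$
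*Consequently, $\min_{I\in\mathcal I}R(I,S)=J(S)$.*

Reversing the order of optimization in Problem 1 thus leads to the following problem, which is (3.4) in Boonen and Jiang (2024) and the subject of their main theorem.

**Problem 2.** For a given $\epsilon>0$, maximize $J(S)$ over $S\in\mathcal S$ subject to $D(S)\le\epsilon$.

Section 3.3 shows that the two problems have the same value.

### 3.2. The worst-case distribution

Let $U$ be uniform on $(0,1)$, and put $q(v)=\min\{x\in[0,M]:s(x)\le v\}$. Then $q(v)>x$ if and only if $v<s(x)$, so $q(U)$ has the benchmark distribution. For $t\in(0,1)$ and $\beta>0$, define
$$\varphi_0(t)=\begin{cases}t\wedge \dfrac{g(t)}{k},& t<t_0,\\[1ex] t,& t\ge t_0,\end{cases}\qquad\qquad \varphi_\beta(t)=\varphi_0(t)\vee\Big(t-\frac{g'(t)}{2\beta}\Big). \tag{3.2}$$
For every $\beta\ge0$, the function $\varphi_\beta$ is strictly increasing and $0\le\varphi_\beta(t)\le t$.

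Our candidate for the worst-case loss is the $[0,M]$-valued random variable $q(\varphi_\beta(U))$. Its survival function is
$$S_\beta(x)=\Pr\big(\varphi_\beta(U)<s(x)\big). \tag{3.3}$$
In particular, $S_\beta\in\mathcal S$ and $S_\beta\ge s$.

To state the results in their original form, we need the breakpoints
$$x_0=\sup\{x\in[0,M):ks(x)\ge1\},$$
$$x_1=\sup\{x\in[x_0,M):s(x)>0,\ ks(x)\ge g(s(x))\},$$
where the supremum of an empty set is the left endpoint of the interval. For $\beta>0$ we also put
$$\hat S_\beta(x)=\Pr\Big(U-\frac{g'(U)}{2\beta}<s(x)\Big). \tag{3.4}$$
Since $t-g'(t)/(2\beta)$ is strictly increasing, $\hat S_\beta(x)=1$ if $g'(1^-)\ge2\beta(1-s(x))$. Otherwise $\hat S_\beta(x)$ is the unique $t\in[0,1)$ such that
$$g'(t^+)\le2\beta(t-s(x))\le g'(t^-). \tag{3.5}$$
Hence $\hat S_\beta$ is the function defined by (3.9)–(3.10) of Boonen and Jiang (2024).

The first theorem concerns a slack constraint.

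**Theorem 3.1.** *We have*
$$S_0=s\vee g^{-1}(1\wedge ks)=(t_0\vee s)\,\mathbb 1_{[0,x_0)}+g^{-1}(ks)\,\mathbb 1_{[x_0,x_1)}+s\,\mathbb 1_{[x_1,M]}. \tag{3.6}$$
*This function maximizes $J$ over $\mathcal S$, and it minimizes $D$ among the maximizers. In particular, it solves Problem 2 whenever $\epsilon\ge\epsilon_0:=D(S_0)$.*

The second is the main theorem.

**Theorem 3.2.**

*(i) For every $\beta>0$, $S_\beta$ is the unique maximizer of $J-\beta D$ over $\mathcal S$. If $D(S_\beta)=\epsilon$, it is also the unique solution of Problem 2.*

*(ii) For every $\epsilon\in(0,\epsilon_0)$, there is a $\beta>0$ with $D(S_\beta)=\epsilon$. Any choice of such a $\beta$ is strictly decreasing in $\epsilon$.*

*(iii) For every $\beta>0$,*
$$S_\beta=S_0\wedge\hat S_\beta=\hat S_\beta\,\mathbb 1_{[0,x_0)}+\big(\hat S_\beta\wedge g^{-1}(ks)\big)\mathbb 1_{[x_0,x_1)}+s\,\mathbb 1_{[x_1,M]}. \tag{3.7}$$

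**Remark 3.1.** These formulas differ from those of Boonen and Jiang (2024) in two details.

First, the middle piece of (3.7) is written there with the root of (3.5). Using $\hat S_\beta$ gives the same value when that root exists and also covers the case in which it does not.

Second, their definition of $x_1$ omits the condition $s(x)>0$. The definitions agree when $s>0$ on $[0,M)$, but the condition cannot be dropped in general. Take $M=2$, $s(x)=(1-x)_+$, $g(t)=\sqrt t$ and $k=2$. Omitting the condition gives $x_1=2$. The right-hand side of (3.7) is then at most $4s^2<s$ on $(3/4,1)$, whereas the unique maximizer is at least $s$.

### 3.3. The optimal indemnity function

The next result is not needed for Theorems 3.1 and 3.2. It connects them to Problem 1 by exhibiting a saddle point, which takes the place of the minimax theorem.

**Theorem 3.3.** *If $\epsilon\ge\epsilon_0$, let $\beta=0$ and $I^*(x)=(x-x_0)_+$. If $0<\epsilon<\epsilon_0$, let $\beta>0$ satisfy $D(S_\beta)=\epsilon$, and let $I^*(x)=\int_0^x(1-r(z))\,dz$, where*
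$$r(x)=\begin{cases}1,& \text{if } g(S_\beta(x))<ks(x),\\[0.5ex] \dfrac{2\beta\,(S_\beta(x)-s(x))}{g'(S_\beta(x)^-)},&\text{if } g(S_\beta(x))\ge ks(x)\text{ and }S_\beta(x)>s(x),\\[1.5ex] 0,&\text{otherwise.}\end{cases} \tag{3.8}$$
*Then $I^*\in\mathcal I$, and*
$$R(I^*,S)\le J(S_\beta)\le R(I,S_\beta) \tag{3.9}$$
*for all $I\in\mathcal I$ and all $S\in\mathcal S$ with $D(S)\le\epsilon$. Hence $I^*$ solves Problem 1, $S_\beta$ is a worst case for $I^*$, and both problems have the value $J(S_\beta)$.*

## 4. A concrete example

Let $M=1$, $s(x)=1-x$, $g(t)=t$, $k=2$ and $\epsilon=1/24$. Here $\epsilon_0=1/12$. For $\beta=2$ we obtain
$$\varphi_2(t)=\tfrac t2\vee\big(t-\tfrac14\big),\qquad S_2=1\wedge\big(s+\tfrac14\big)\wedge2s,\qquad D(S_2)=\tfrac1{24}.$$
By Theorem 3.3, the value of Problem 1 is $J(S_2)=11/16$, and it is attained by
$$I^*(x)=2\big(x-\tfrac34\big)_+^2 .$$

On $[3/4,1]$ we have $g(S_2)=ks$, so a DM who knew the distribution to be $S_2$ would be indifferent about insuring these layers. From this indifference, Theorem 4.1 of Boonen and Jiang (2024) infers that a stop-loss contract $I_d(x)=(x-d)_+$ with $d\in[3/4,1)$ solves Problem 1.

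None of these contracts does. For $\delta\ge0$, consider the survival function
$$T_\delta=\big(1\wedge(S_2+\delta)\big)\mathbb 1_{[0,d)}+s\,\mathbb 1_{[d,1]}.$$
Since $D(T_0)<D(S_2)=\epsilon$, it is feasible for small $\delta>0$. By (3.1),
$$R(I_d,T_\delta)=\int_0^dT_\delta\,dx+\int_d^12s\,dx>\int_0^1S_2\,dx=\tfrac{11}{16}.$$
A best response to the worst-case distribution therefore need not solve Problem 1. Formula (3.8) selects one that does.

## 5. Concluding remarks

For a bounded loss, a concave distortion function and an $L^2$ ball around the pricing distribution, a worst-case loss is $q(\varphi_\beta(U))$. The benchmark enters only through its quantile function $q$ and the choice of $\beta$. Once $\beta$ is known, the worst case can be simulated without solving any equation. The variants with the $L^1$ distance or a second benchmark, which Boonen and Jiang (2024) also discuss, are not treated here.

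## Appendix A. Proofs

### Proof of Lemma 3.1

Let $h\in\mathcal I$. Wherever $h'(x)>0$, the events $\{h(X)>h(x)\}$ and $\{X>x\}$ coincide. The substitution $z=h(x)$ therefore gives
$$\rho_g^P(h(X))=\int_0^Mg(S(x))h'(x)\,dx.$$
Apply this with $h(x)=x-I(x)$. The same substitution gives $\mathbb E^{\mathbb Q}[I(X)]=\int_0^Ms(x)I'(x)\,dx$. Adding the premium to the retained loss raises $\rho_g^P$ by the same amount, so (3.1) follows. Its integrand is at least $g(S)\wedge ks$, with equality when $I'=\mathbb 1_{\{ks<g(S)\}}$. $\square$

### Proof of Theorem 3.1

Write $c=g^{-1}(1\wedge ks)$. By (3.2), $\varphi_0(t)<y$ if and only if $t<y$ or $g(t)<1\wedge ky$. Hence $S_0=s\vee c$ by (2.1).

We have $g(S_0)\ge1\wedge ks$, by (2.1) where $s>0$ and trivially where $s=0$. So $J(S_0)$ equals $\int_0^M1\wedge ks\,dx$, which is an upper bound for $J$. Any $S$ attaining this bound satisfies $S\ge c$ almost everywhere, and then $|S-s|\ge(c-s)_+=S_0-s$. Thus $D(S)\ge D(S_0)$.

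It remains to read off the three pieces.

- On $[0,x_0)$ we have $ks\ge1$, so $c=t_0$.
- On $(x_0,x_1)$ we have $g(s)\le ks<1$, because $g(t)/t$ is decreasing. Since $g$ is strictly increasing below $t_0$, it follows that $c=g^{-1}(ks)\ge s$.
- On $(x_1,M)$ we have $s=0$ or $g(s)>ks$, so $c\le s$.

Both $S_0$ and the right-hand side of (3.6) are right-continuous and vanish at $M$, so they agree everywhere. $\square$

### Proof of Theorem 3.2

(i) Fix $x$, and write $y=s(x)$ and $p=S_\beta(x)$. We claim that $p$ is the unique maximizer on $[0,1]$ of the concave function
$$f(t)=g(t)\wedge ky-\beta(t-y)^2 .$$
If $y=0$, then $p=0$ and $f(t)=-\beta t^2$, so the claim holds. Otherwise $p\ge y>0$. The right derivative of $f$ on $(0,1)$ is
$$f'(t)=g'(t)\,\mathbb 1_{\{g(t)<ky\}}-2\beta(t-y).$$
It is strictly decreasing, and
$$f'(t)>0\iff\varphi_\beta(t)<y. \tag{A.1}$$
Indeed, both sides hold when $t<y$. When $t\ge y$, each side says that $t<t_0$, $g(t)<ky$ and $g'(t)>2\beta(t-y)$.

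By (3.3) and (A.1), $f'$ is positive on $(0,p)$ and negative on $(p,1)$. Since $f$ is continuous on $(0,1]$ and $f(0)\le f(0^+)$, the claim follows.

Any $S\in\mathcal S$ other than $S_\beta$ differs from it on a set of positive measure. Integrating over $x$ therefore gives
$$J(S)-\beta D(S)<J(S_\beta)-\beta D(S_\beta).$$
If moreover $D(S)\le\epsilon=D(S_\beta)$, then $J(S)<J(S_\beta)$.

(ii) Put $\varphi_\infty(t)=t$, so that $S_\infty=s$. By (3.2), $\varphi_\beta(t)$ is continuous and increasing in $\beta\in[0,\infty]$ for each $t$. Also $\Pr(\varphi_\beta(U)=s(x))=0$, because $\varphi_\beta$ is strictly increasing. By bounded convergence in (3.3), $S_\beta(x)$ decreases continuously from $S_0(x)$ to $s(x)$ as $\beta$ runs from $0$ to $\infty$. By bounded convergence again, $D(S_\beta)$ decreases continuously from $\epsilon_0$ to $0$. Both assertions follow.

(iii) The set $\{t:\varphi_\beta(t)<s(x)\}$ is the intersection of two intervals with left endpoint $0$ and lengths $S_0(x)$ and $\hat S_\beta(x)$. So $S_\beta=S_0\wedge\hat S_\beta$. Since $g'\ge0$, with equality for $t\ge t_0$, (3.4) gives $s\le\hat S_\beta\le t_0\vee s$. Substituting (3.6) now yields (3.7). $\square$

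### Proof of Theorem 3.3

The second inequality in (3.9) follows from Lemma 3.1. If $\beta=0$, the first follows from
$$R(I^*,S)=\int_0^{x_0}g(S)\,dx+\int_{x_0}^Mks\,dx\le\int_0^M1\wedge ks\,dx=J(S_0).$$

Let $\beta>0$. Fix $x$, keep the notation $y,p,f$ of the preceding proof, and write $r=r(x)$. We claim that $r\in[0,1]$ and
$$r\,g(t)+(1-r)ky-\beta(t-y)^2\le f(p)\qquad\text{for all }t\in[0,1]. \tag{A.2}$$
We take the three lines of (3.8) in turn.

- In the first, $r=1$, $g(p)<ky$ and $p\ge y>0$. The left-hand side of (A.2) is concave and agrees with $f$ near $p$. It thus has a local, and hence global, maximum at $p$.
- In the second, $f'>0$ on $(y,p)$, so $g(t)<ky$ and $g'(t)>2\beta(t-y)$ there. Letting $t\uparrow p$ gives $g(p)=ky$ and $g'(p^-)\ge2\beta(p-y)>0$. Hence $r\in(0,1]$. By concavity,
$$r\,(g(t)-g(p))\le2\beta(p-y)(t-p)\le\beta(t-y)^2-\beta(p-y)^2,$$
which is (A.2).
- In the third, $r=0$, $p=y$ and $f(p)=ky$, so (A.2) is immediate.

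The function $r$ is Borel measurable, so $I^*\in\mathcal I$. Set $t=S(x)$ in (A.2) and integrate. By (3.1),
$$R(I^*,S)-\beta D(S)\le J(S_\beta)-\beta\epsilon .$$
For $D(S)\le\epsilon$, this gives the first inequality in (3.9). Since $S_\beta$ is feasible, the remaining assertions follow from (3.9). $\square$
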